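\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fK}{\mathcal{K}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fG}{\mathcal{G}}

\begin{document}
\title{A sharp uncertainty relation for the skew information of a spin and isoperimetry on the fuzzy sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum of the total skew information of the three components of a spin is determined among the states with a prescribed spectrum. The result holds for every spin, every spectrum and every metric adjusted skew information, and it rests on an isoperimetric inequality for projections. We also prove a Schr\"odinger type relation for the skew informations of two suitably chosen orthogonal components, which is optimal up to an absolute constant. As applications, we show that the sharp Sobolev, logarithmic Sobolev, Onofri and hypercontractive inequalities of the two-sphere hold with the same constants on every fuzzy sphere, and we obtain the optimal constants in entropic uncertainty relations for the skew information of one spin.
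\end{abstract}

\section{Introduction}

The skew information $I(\rho;A)=-\frac12\Tr([\rho^{1/2},A]^2)$ of E.~P.~Wigner and M.~M.~Yanase \cite{WY} is regarded as the quantum part of the variance of an observable $A$ in a state $\rho$. It is natural to ask whether this part obeys an uncertainty principle of its own. S.~Luo and Q.~Zhang \cite{LZ} proposed that Schr\"odinger's relation remains true with skew informations in place of variances. K.~Yanagi, S.~Furuichi and K.~Kuriyama \cite{YFK} refuted this with two components of a spin $1/2$, and recovered a relation by adding a multiple of the variance to the skew information. The later relations of \cite{Luo,Fur} also involve the variance. For position and momentum, L.~Lafleche \cite{Laf} bounded the skew informations alone by a Schatten norm of the state.

We return to the observables of the counter-example, the components $J_1,J_2,J_3$ of a spin $j$ acting on $\CC^n$, $n=2j+1$. Their variances have sum at least $j$; see \cite{DSW} for a detailed study. One of the variances may be replaced by a quarter of the quantum Fisher information \cite{TF,CG}. If all three are replaced by skew informations, the sum vanishes at the maximally mixed state, so a bound must take the mixedness of $\rho$ into account. The spectral gap method of \cite{Sah} leads to the bound $1-(\Tr\rho^{1/2})^2/n$, which stays below $1$ however large the spin is.

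We find the exact bound. If $\rho$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, then
\begin{equation}\label{intro}
\sum_{a=1}^3 I(\rho;J_a)\ \ge\ \frac12\sum_{k=1}^{n-1}k(n-k)\left(\sqrt{\lambda_k}-\sqrt{\lambda_{k+1}}\right)^2 ,
\end{equation}
with equality precisely when $\rho$ is a monotone function of one spin component. In Section \ref{s:sharp} this is proven for all metric adjusted skew informations. In Section \ref{s:schr} we show that, for two orthogonal components depending on $\rho$, the determinant considered by Luo and Zhang is at least an absolute constant times the square of the right hand side of (\ref{intro}).

The matrix algebra $M_n$ with the Laplacian $\sum_a[J_a,[J_a,\cdot\,]]$ is known as the fuzzy sphere \cite{Mad}, and (\ref{intro}) is a P\'olya--Szeg\H{o} inequality on it. In Section \ref{s:rel} we use it to prove, for every $n\ge2$, the matrix forms of the sharp inequalities of W.~Beckner \cite{Bec}, C.~E.~Mueller and F.~B.~Weissler \cite{MW} and E.~Onofri \cite{Ono} on the two-sphere. We also treat systems of many spins, with a loss of at most four percent in the constant, and spin relaxation at finite temperature with sufficient dephasing.

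The closest earlier work concerns optimal inputs of given spectrum for quantum channels. G.~De~Palma, D.~Trevisan and V.~Giovannetti \cite{DTG} found them for one-mode gauge-covariant Gaussian channels, and a class of zero temperature channels was treated in \cite{DMLG}. Recently L.~D.~Abreu \cite{Abr} found them for the spin amplification channels of E.~H.~Lieb and J.~P.~Solovej \cite{LS}. Remark \ref{credit} explains the connection with our starting point.

\section{Preliminaries}

Throughout, $n=2j+1\ge2$, all spaces are finite dimensional, and projections are orthogonal. We write $\|X\|^2=\Tr(X^*X)$ and $P^\perp=\one-P$. With $J_\pm=J_1\pm iJ_2$, the spin matrices are given in an orthonormal basis $e_1,\dots,e_n$ by
\begin{equation}\label{spin}
J_3e_k=(j+1-k)e_k,\qquad J_-e_k=\sqrt{k(n-k)}\,e_{k+1},\qquad J_+=J_-^* .
\end{equation}
They satisfy $[J_1,J_2]=iJ_3$ and its cyclic permutations, and $\sum_aJ_a^2=j(j+1)\one$. The operator norm of $J_\pm$ is at most $n/2$. For $u\in\mathbb{R}^3$ we put $J_u=\sum_au_aJ_a$. A {\it rotation} of a matrix means its conjugate by an element of $SU(2)$ in this representation. Under rotations, $M_n$ is the orthogonal sum of irreducible subspaces $V_0=\CC\one,V_1,\dots,V_{n-1}$, where $V_l$ has spin $l$.

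\begin{Lem}\label{int}
Let $P$ and $Q$ be projections, and let $\theta\in[0,1]$ be such that $\Tr(PQ)-\theta$ is an integer. Then
$$\|P^\perp QP\|^2\ge\theta(1-\theta).$$
If equality holds and $0<\theta<1$, then $P^\perp QP$ has rank one.
\end{Lem}
{\it Proof} : Put $M=P^\perp QP$ and $T=PQP$, so that $M^*M=T-T^2$. Let $t_i\in[0,1]$ be the eigenvalues of $T$. Let $Z$ be the sum of independent Bernoulli variables with means $t_i$, minus the integer $\Tr(PQ)-\theta$. Then $Z$ has mean $\theta$ and variance $\sum_it_i(1-t_i)=\|M\|^2$. Since $Z$ takes integer values,
$$0\le \mathbb{E}\,Z(Z-1)=\|M\|^2-\theta(1-\theta).$$
Equality forces $Z\in\{0,1\}$, so that at most one $t_i$ lies in $(0,1)$. If $0<\theta<1$, exactly one does. \hfill\qed

For a projection $P$ and a selfadjoint $A$ we set
$$\partial(P;A)=\|P^\perp AP\|^2=\tfrac12\|[A,P]\|^2,\qquad \partial(P)=\sum_{a=1}^3\partial(P;J_a).$$
When the spin is part of a larger system $\CC^n\otimes\fK$, we write $J_a$ for $J_a\otimes\one$. The next lemma is the isoperimetric inequality. The rank plays the role of volume, and $\partial(P)$ measures the boundary.

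\begin{Lem}\label{iso}
Let $P$ be a projection of rank $r$ on $\CC^n\otimes\fK$, and let $\bar r\in\{0,\dots,n-1\}$ be the residue of $r$ modulo $n$. Then
$$\partial(P)\ge\tfrac12\,\bar r(n-\bar r).$$
If $\fK=\CC$ and $0<r<n$, equality holds if and only if $P$ is a rotation of the projection onto the span of $e_1,\dots,e_r$.
\end{Lem}
{\it Proof} : With the Pauli matrices $\sigma_a$, consider the block matrices
$$
D=\sum_a\sigma_a\otimes J_a=\begin{pmatrix}J_3&J_-\\ J_+&-J_3\end{pmatrix},\qquad
\widehat P=\begin{pmatrix}P&0\\0&P\end{pmatrix}.
$$
The commutation relations give $D^2=j(j+1)\one-D$. Hence the eigenvalues of $D$ are $j$ and $-j-1$, and $Q=(D+(j+1)\one)/n$ is a projection. Since $\Tr\sigma_a=0$ and $\Tr(\sigma_a\sigma_b)=2\delta_{ab}$,
$$
\Tr(\widehat PQ)=\frac{2r(j+1)}{n}=r+\frac rn,\qquad
\|\widehat P^\perp Q\widehat P\|^2=\frac{2}{n^2}\,\partial(P).
$$
The inequality follows from Lemma \ref{int} with $\theta=\bar r/n$.

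Let $\fK=\CC$ and $0<r<n$. By (\ref{spin}) and rotation invariance, the stated projections give equality. Conversely, in the case of equality we have $\widehat P^\perp D\widehat P=\xi\eta^*$ with nonzero vectors $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2)$. The diagonal blocks add up to zero, that is, $\xi_1\eta_1^*+\xi_2\eta_2^*=0$. Thus $\xi_1$ and $\xi_2$ are linearly dependent, and $\xi$ is a product vector in $\CC^2\otimes\CC^n$. The matrix $D$ is invariant under simultaneous rotations of the two factors, so after a rotation of $P$ we may assume $\xi_2=0$. The lower left block then gives $P^\perp J_+P=0$. Since $J_+$ is similar to a single nilpotent Jordan block, its only invariant subspace of dimension $r$ is $\ker J_+^r$, the span of $e_1,\dots,e_r$. \hfill\qed

\begin{Rem}\label{credit}
Up to an additive constant, $D$ is the Dirac operator of \cite{GP}. The map $X\mapsto Q(\one\otimes X)Q$ is a multiple of the one-step channel of \cite{LS}. For $\fK=\CC$, the inequality in Lemma \ref{iso} can also be deduced from \cite[Theorem 3.3]{Abr} by comparing the purities of the outputs. The proof there uses the same fact as ours, namely that a certain positive contraction has a prescribed trace.
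\end{Rem}

\section{Sharp uncertainty relation}\label{s:sharp}

We treat all the usual skew informations at once.

\begin{Def}
A {\it weight} is a nonnegative function $w(x,y)$, defined for $x\ge y\ge0$, such that $w(x,x)=0$ and
\begin{equation}\label{super}
w(x,z)\ge w(x,y)+w(y,z)\qquad(x\ge y\ge z).
\end{equation}
Let $\rho\ge0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $\varphi_1,\varphi_2,\dots$. For selfadjoint $A,B$ with entries $A_{il},B_{il}$ in this basis, we define
$$
\Corr_w(\rho;A,B)=\sum_{i<l}w(\lambda_i,\lambda_l)\operatorname{Re}(A_{il}B_{li}),\qquad I_w(\rho;A)=\Corr_w(\rho;A,A).
$$
These quantities do not depend on the choice of eigenvectors. We denote by $P_k$ the projection onto the span of $\varphi_1,\dots,\varphi_k$.
\end{Def}

If $f$ and $g$ are nondecreasing, then $(f(x)-f(y))(g(x)-g(y))$ is a weight. For $1<p<\infty$ and $1/p+1/p^*=1$, the weight
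$$w_p(x,y)=(x^{1/p}-y^{1/p})(x^{1/p^*}-y^{1/p^*})$$
gives the Wigner--Yanase--Dyson information $I_p(\rho;A)$ and the correlation $\Corr_{p,0}(\rho;A,B)$ of \cite{YFK}. In particular $I_2=I$.

The metric adjusted skew informations of F.~Hansen \cite{Han} correspond to
$$w(x,y)=\frac{f(0)(x-y)^2}{xf(y/x)},\qquad w(0,0)=0,$$
where $f$ is operator monotone, $f(t)=tf(1/t)$, $f(1)=1$ and $f(0)>0$. The denominator is concave in each variable, so $w$ is convex in each variable. For $x\ge y\ge z$ with $x>z$ this gives $w(x,y)\le\frac{x-y}{x-z}w(x,z)$ and $w(y,z)\le\frac{y-z}{x-z}w(x,z)$, and (\ref{super}) follows. The choice $f(t)=(1+t)/2$ gives a quarter of the quantum Fisher information.

\begin{Lem}\label{layer}
For any weight $w$, any $\rho\ge0$ and any selfadjoint $A$,
$$I_w(\rho;A)\ge\sum_kw(\lambda_k,\lambda_{k+1})\,\partial(P_k;A).$$
\end{Lem}
{\it Proof} : By (\ref{super}), $w(\lambda_i,\lambda_l)\ge\sum_{k=i}^{l-1}w(\lambda_k,\lambda_{k+1})$. Multiply by $|A_{il}|^2$, sum over $i<l$, and use $\sum_{i\le k<l}|A_{il}|^2=\partial(P_k;A)$. \hfill\qed

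\begin{Def}
Let $\rho\ge0$ act on $\CC^n\otimes\fK$, and fix an orthonormal basis $f_1,\dots,f_d$ of $\fK$. The {\it rearrangement} $\rho^\downarrow$ is the matrix which has the eigenvalue $\lambda_{(m-1)n+k}$ on $e_k\otimes f_m$. With $\bar k$ the residue of $k$ modulo $n$, we put
$$U_w(\rho)=\frac12\sum_{k=1}^{nd-1}\bar k(n-\bar k)\,w(\lambda_k,\lambda_{k+1}).$$
\end{Def}

\begin{The}\label{main}
For any weight $w$ and any $\rho\ge0$ on $\CC^n\otimes\fK$,
\begin{equation}\label{ur}
\sum_{a=1}^3I_w(\rho;J_a)\ \ge\ U_w(\rho)=\sum_{a=1}^3I_w(\rho^\downarrow;J_a).
\end{equation}
If $\fK=\CC$ and $w(x,y)>0$ for $x>y$, equality holds if and only if $\rho$ is a rotation of $\rho^\downarrow$.
\end{The}
{\it Proof} : Lemmas \ref{layer} and \ref{iso} give
$$\sum_aI_w(\rho;J_a)\ge\sum_kw(\lambda_k,\lambda_{k+1})\,\partial(P_k)\ge U_w(\rho).$$
In the ordered eigenbasis of $\rho^\downarrow$ the matrices $J_a$ are tridiagonal, with $\sum_a|(J_a)_{k,k+1}|^2=\bar k(n-\bar k)/2$. This proves the identity in (\ref{ur}). The left hand side of (\ref{ur}) is rotation invariant, so all rotations of $\rho^\downarrow$ give equality.

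Now suppose that equality holds under the additional assumptions. Whenever $\lambda_k>\lambda_{k+1}$, Lemma \ref{iso} shows that $P_k$ is the spectral projection for the $k$ largest eigenvalues of $J_{u_k}$, for some unit vector $u_k$. Let $k<l$ be two such indices. Since $P_k\le P_l$, the highest eigenvector of $J_{u_k}$ is orthogonal to the lowest eigenvector of $J_{u_l}$. The squared overlap of these two coherent vectors is $((1-u_k\cdot u_l)/2)^{2j}$. Hence $u_k=u_l$, and $\rho$ is a rotation of $\rho^\downarrow$. \hfill\qed

From now on $\fK=\CC$. The theorem also gives the exact bound for the generalized skew information $I_{p,\varepsilon}(\rho;A)=\varepsilon V_\rho(A)+I_p(\rho;A)$ of \cite{YFK}, where $V_\rho$ is the variance.

\begin{Cor}
For any density matrix $\rho$ on $\CC^n$, $1<p<\infty$ and $\varepsilon\ge0$,
$$
\sum_{a=1}^3I_{p,\varepsilon}(\rho;J_a)\ge U_{w_p}(\rho)+\varepsilon\Bigl\{j(j+1)-\Bigl(\sum_{k=1}^n(j+1-k)\lambda_k\Bigr)^2\Bigr\},
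$$
with equality if and only if $\rho$ is a rotation of $\rho^\downarrow$.
\end{Cor}
{\it Proof} : We have $\sum_aV_\rho(J_a)=j(j+1)-(\max_{|u|=1}\Tr(\rho J_u))^2$. The maximum is at most $\sum_k(j+1-k)\lambda_k$, with equality for the rotations of $\rho^\downarrow$. Add this estimate to (\ref{ur}). \hfill\qed

\begin{Rem}
The counter-example in \cite{YFK} has $n=2$, $\rho=\operatorname{diag}(3/4,1/4)$, $A=-2J_2$ and $B=2J_1$. It is a case of equality in Theorem \ref{main}, and the value $(7-4\sqrt3)/4$ found there is $4U_{w_2}(\rho)^2$.
\end{Rem}

\section{Uncertainty relation of Schr\"odinger type}\label{s:schr}

A lower bound for a sum leaves open the possibility that one term carries almost all of it, while the products of two terms are small. To exclude this, we apply Lemma \ref{int} to a family of projections which are adapted to thin slices of the sphere. In this section $C$ denotes positive absolute constants, which may change from line to line.

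Let $u$ be a unit vector, and let $e_k^u$ be a unit eigenvector of $J_u$ for the eigenvalue $j+1-k$. For a projection $P$ on $\CC^n$ we put
$$
R_u(P)=\sum_{k\in\Lambda}d_k(1-d_k),\qquad d_k=\langle e^u_k,Pe^u_k\rangle,\qquad
\Lambda=\Bigl\{1\le k\le n:\ |n+1-2k|\le\tfrac{24}{25}n\Bigr\}.
$$
The symbol $\operatorname{Av}$ denotes the mean over $u=(\cos\phi,\sin\phi,0)$, $0\le\phi\le2\pi$.

\begin{Lem}\label{aver}
If $P$ has rank $r$, then $\operatorname{Av}R_u(P)\ge r(n-r)/(20n)$.
\end{Lem}
{\it Proof} : Put $X=P-(r/n)\one$, so that $\Tr X=0$ and $\|X\|^2=r(n-r)/n$. Let $E_uX$ be the diagonal part of $X$ in the basis $(e^u_k)$, and let $F_u$ be the projection onto the span of the $e^u_k$ with $k\notin\Lambda$. Since $P^2=P$, the number $d_k(1-d_k)$ is the sum of the squared moduli of the off-diagonal entries in the $k$th row of $X$. Therefore
\begin{equation}\label{three}
R_u(P)\ge\|X\|^2-\|E_uX\|^2-\|F_uX\|^2 .
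\end{equation}

On $V_l$, the map $E_u$ is the projection onto the line fixed by the rotations about $u$. Let $T$ be a unit vector on this line for $u=(1,0,0)$, and let $T_m$, $-l\le m\le l$, be an orthonormal basis of weight vectors of $V_l$ for the third axis. Then $\operatorname{Av}E_u$ is diagonal in this basis, with eigenvalues $|\langle T,T_m\rangle|^2$. These numbers have sum $1$. They are even in $m$, because the rotation by $\pi$ about the first axis fixes $T$ and reverses the weights. For $m=0$ we get the square of the Legendre polynomial of degree $l$ at $0$, which is at most $1/4$ when $l\ge1$. Thus all the eigenvalues are at most $1/2$ for $l\ge1$, and
$$\operatorname{Av}\|E_uX\|^2\le\tfrac12\|X\|^2.$$

Next, $2J_u=e^{-i\phi}J_++e^{i\phi}J_-$. Hence $\operatorname{Av}(2J_u)^4$ is the sum of the six products which contain each of $J_+$ and $J_-$ twice, and its operator norm is at most $6(n/2)^4$. By the definition of $\Lambda$,
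$$
\operatorname{Av}F_u\le\Bigl(\frac{25}{24}\Bigr)^4\operatorname{Av}\Bigl(\frac{2J_u}{n}\Bigr)^4\le\Bigl(\frac{25}{24}\Bigr)^4\frac38\,\one\le\frac9{20}\,\one .
$$
So $\operatorname{Av}\|F_uX\|^2\le\frac9{20}\|X\|^2$, and the lemma follows from (\ref{three}). \hfill\qed

\begin{Lem}\label{slice}
For any projection $P$ on $\CC^n$, any unit vector $u$ and any $0<h\le1/100$,
$$R_u(P)\le\frac Cn\Bigl(\frac1h\,\partial(P;J_u)+h\,\partial(P)\Bigr).$$
\end{Lem}
{\it Proof} : By a rotation we may assume $J_u=J_3$. Let $\delta=1/100$. The parameter $s$ runs over $[\delta,1-2\delta]$, and all integrals in $s$ are taken over this interval. For $s\le x\le s+h$ put
$$t_s(x)=\sin^2\frac{\pi(x-s)}{2h},\qquad \beta_s(x)=\frac{\sin(\pi(x-s)/h)}{2\sqrt{x(1-x)}} .$$
Extend $t_s$ by $0$ to the left and by $1$ to the right, and extend $\beta_s$ by $0$. Then $t_s(1-t_s)=x(1-x)\beta_s^2$ on $[0,1]$. Since $[s,s+h]\subset[\delta,1-\delta]$, we have $|\beta_s|\le C$, and both functions are Lipschitz with constant $C/h$. For fixed $x$, the numbers $\beta_s(x)$, $\beta_s'(x)$ and $t_s'(x)$ vanish unless $x-h\le s\le x$. Using the Schwarz inequality for the second estimate, we obtain
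\begin{equation}\label{lip}
\int\beta_s(x)^2ds\le Ch,\qquad \int|g_s(x)-g_s(y)|^2ds\le\frac Ch|x-y|^2\quad(g_s=t_s\hbox{ or }\beta_s).
\end{equation}

As $t_s(0)=0$ and $t_s(1)=1$, the vectors
$$\bigl(\sqrt{1-t_s(k/n)}\;e_{k+1},\ \sqrt{t_s(k/n)}\;e_k\bigr),\qquad 0\le k\le n,$$
are orthonormal in $\CC^n\oplus\CC^n$, where $e_0=e_{n+1}=0$. The projection onto their span is
$$
Q_s=\begin{pmatrix}\one-T^-_s&n^{-1}J_-B_s\\ n^{-1}B_sJ_+&T^+_s\end{pmatrix}.
$$
Here $T_s^-$, $T_s^+$ and $B_s$ are diagonal, with $k$th entries $t_s((k-1)/n)$, $t_s(k/n)$ and $\beta_s(k/n)$. For $\widehat P=P\oplus P$ we have
$$
\Tr(\widehat PQ_s)=\Tr P+\theta_s,\qquad \theta_s=\sum_{k=1}^n\mu_k(s)d_k,\qquad \mu_k(s)=t_s\Bigl(\frac kn\Bigr)-t_s\Bigl(\frac{k-1}n\Bigr).
$$
The numbers $\mu_k(s)$ form a probability vector. Concavity of $x(1-x)$ and Lemma \ref{int} give
\begin{equation}\label{key}
\sum_k\mu_k(s)\,d_k(1-d_k)\le\theta_s(1-\theta_s)\le\tfrac12\|[Q_s,\widehat P]\|^2 .
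\end{equation}

We integrate (\ref{key}) in $s$. For $x\in[2\delta,1-2\delta]$ we have $\int t_s'(x)ds=1$. If $k\in\Lambda$, the midpoint of $[(k-1)/n,k/n]$ lies in $[2\delta,1-2\delta]$, and so does at least half of this interval. Hence $\int\mu_k(s)ds\ge1/(2n)$, and the integral of the left hand side of (\ref{key}) is at least $R_u(P)/(2n)$.

For the right hand side we use $[J_-B_s,P]=J_-[B_s,P]+[J_-,P]B_s$ and get
$$
\tfrac12\|[Q_s,\widehat P]\|^2\le\tfrac12\Bigl(\|[T_s^-,P]\|^2+\|[T_s^+,P]\|^2+\|[B_s,P]\|^2\Bigr)+\frac2{n^2}\|[J_-,P]B_s\|^2 .
$$
For a diagonal matrix $G$ we have $\|[G,P]\|^2=\sum_{k,l}|G_{kk}-G_{ll}|^2|P_{kl}|^2$. In particular $\|[J_3,P]\|^2=\sum_{k,l}(k-l)^2|P_{kl}|^2$. By (\ref{lip}), the integral of the right hand side is therefore at most
$$\frac C{n^2}\Bigl(\frac1h\|[J_3,P]\|^2+h\|[J_-,P]\|^2\Bigr).$$
Since $\|[J_3,P]\|^2=2\partial(P;J_3)$ and $\|[J_-,P]\|^2\le4\partial(P)$, the proof is complete. \hfill\qed

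\begin{The}\label{schr}
There is an absolute constant $c>0$ with the following property. For any $n\ge2$, any weight $w$ and any density matrix $\rho$ on $\CC^n$, there are orthonormal vectors $u,v\in\mathbb{R}^3$ such that
\begin{equation}\label{det}
I_w(\rho;J_u)I_w(\rho;J_v)-\Corr_w(\rho;J_u,J_v)^2\ \ge\ c\,U_w(\rho)^2 .
\end{equation}
For $\rho=\rho^\downarrow$ the left hand side is at most $U_w(\rho)^2/4$ for all orthonormal $u,v$. Thus the dependence on the spin, the weight and the spectrum is optimal.
\end{The}
{\it Proof} : Let $g_1\ge g_2\ge g_3\ge0$ be the eigenvalues of the real symmetric matrix $(\Corr_w(\rho;J_a,J_b))_{a,b}$. The maximum of the left hand side of (\ref{det}) over orthonormal pairs is $g_1g_2$. After a rotation we may assume that this matrix is diagonal and that $I_w(\rho;J_3)=g_1$.

Since $\operatorname{Av}\partial(P;J_u)=\frac12(\partial(P;J_1)+\partial(P;J_2))$, Lemmas \ref{aver} and \ref{slice} give
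$$k(n-k)\le C\Bigl(\frac{\partial(P_k;J_1)+\partial(P_k;J_2)}h+h\,\partial(P_k)\Bigr)$$
for all $k$ and all $0<h\le1/100$. We multiply by $w(\lambda_k,\lambda_{k+1})$, sum over $k$ and use Lemma \ref{layer}. As $g_2+g_3\le2g_2$ and $g_1+g_2+g_3\le3g_1$, the result is
$$U_w(\rho)\le C\Bigl(\frac{g_2}h+hg_1\Bigr).$$
If $g_2=0$, letting $h\to0$ gives $U_w(\rho)=0$. Otherwise the choice $h=\frac1{100}\sqrt{g_2/g_1}$ gives $U_w(\rho)\le C\sqrt{g_1g_2}$. This proves (\ref{det}). For $\rho^\downarrow$, (\ref{spin}) gives $g_1=g_2=U_w(\rho)/2$ and $g_3=0$. \hfill\qed

\begin{Rem}
The pair $u,v$ has to depend on the state, because $I_w(\rho^\downarrow;J_3)=0$. On the other hand, for every metric adjusted skew information the right hand side of (\ref{det}) is positive unless $\rho=\one/n$. This includes the unpolarized states, for which $\Tr(\rho[J_u,J_v])=0$ for all $u,v$.
\end{Rem}

\section{Inequalities related to the uncertainty relation}\label{s:rel}

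Let $\tau=n^{-1}\Tr$ and $\|X\|_q=(\tau|X|^q)^{1/q}$. For $Y\ge0$ put $\Ent(Y)=\tau(Y\log Y)-\tau(Y)\log\tau(Y)$. The Laplacian of the fuzzy sphere and its Dirichlet form are
$$\fL X=\sum_a[J_a,[J_a,X]],\qquad \fE(X)=\tau(X^*\fL X)=\frac1n\sum_a\|[J_a,X]\|^2 .$$
The operator $\fL$ equals $l(l+1)$ on $V_l$, and $e^{-t\fL}$ is completely positive and unital for $t\ge0$.

\begin{Prop}\label{ps}
If $X\in M_n$ has singular values $x_1\ge\dots\ge x_n$, then
$$\fE(X)\ge\frac1n\sum_{k=1}^{n-1}k(n-k)(x_k-x_{k+1})^2 .$$
\end{Prop}
{\it Proof} : For $X\ge0$ this is Theorem \ref{main} with $w(x,y)=(x-y)^2$, since then $\|[J_a,X]\|^2=2I_w(X;J_a)$. In general we use the selfadjoint matrix $\widehat X=\left(\begin{smallmatrix}0&X^*\\X&0\end{smallmatrix}\right)$, as in \cite{YFK}. Computing in its eigenbasis gives $\|[\one\otimes J_a,|\widehat X|]\|\le\|[\one\otimes J_a,\widehat X]\|$. Since $|\widehat X|=|X|\oplus|X^*|$, we get $\fE(|X|)+\fE(|X^*|)\le2\fE(X)$, and the positive case applies to both terms. \hfill\qed

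This reduces Sobolev inequalities on $M_n$ to inequalities for sequences. We prove the required one by an induction on the length of the sequence. A similar induction is used for the Lebedev--Milin inequalities \cite[Chapter 5]{Dur}.

\begin{Lem}\label{seq}
For any $q>2$ and any monotone sequence $x_1,\dots,x_n\ge0$,
$$
n\Bigl(\frac1n\sum_{k=1}^nx_k^q\Bigr)^{2/q}-\sum_{k=1}^nx_k^2\le\frac{q-2}2\sum_{k=1}^{n-1}k(n-k)(x_{k+1}-x_k)^2 .
$$
\end{Lem}
{\it Proof} : By symmetry and continuity we may assume $0<x_1\le\dots\le x_n$. For $1\le m\le n$ put $N_m=(m^{-1}\sum_{k\le m}x_k^q)^{1/q}$ and
$$
\Delta_m=\frac{q-2}2\sum_{k<m}k(m-k)(x_{k+1}-x_k)^2+\sum_{k\le m}x_k^2-mN_m^2 .
$$
Let $N_0=\Delta_0=0$. Since $\Delta_1=0$, the assertion $\Delta_n\ge0$ follows if the sequence $(\Delta_m)$ is convex. Fix $1\le m<n$, and write $N=N_m$ and $h=x_{m+1}-x_m$. Then
\begin{equation}\label{second}
\Delta_{m+1}-2\Delta_m+\Delta_{m-1}=\frac{q-2}2mh^2+x_{m+1}^2-x_m^2+2mN^2-(m+1)N_{m+1}^2-(m-1)N_{m-1}^2 .
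\end{equation}
For $x\ge0$ and $c>0$ define
$$F(x,c)=\frac2q\,x^qc^{2-q}+\Bigl(1-\frac2q\Bigr)c^2-x^2 .$$
The arithmetic-geometric mean inequality gives $F\ge0$. Also $x^2+F(x,c)$ is an affine function of $x^q$. Hence, for any $c_\pm>0$,
\begin{align*}
(m+1)N_{m+1}^2&\le m\{N^2+F(N,c_+)\}+x_{m+1}^2+F(x_{m+1},c_+),\\
(m-1)N_{m-1}^2&\le m\{N^2+F(N,c_-)\}-x_m^2-F(x_m,c_-).
\end{align*}
Thus (\ref{second}) is nonnegative, provided that we can find $c_\pm$ with
\begin{equation}\label{two}
F(N,c_+)+F(N,c_-)\le\frac{q-2}2h^2,\qquad F(x_{m+1},c_+)\le F(x_m,c_-).
\end{equation}

Put $\nu=q-2$. Choose $t\ge0$ such that $2N(\cosh\nu t)^{1/\nu}\sinh t=h$, and set
$$s=N(\cosh\nu t)^{1/\nu},\qquad c_\pm=se^{\pm t}.$$
Then $c_+-c_-=h$ and $c_+^{-\nu}+c_-^{-\nu}=2N^{-\nu}$. In particular $c_-\le N\le x_m$. From $\cosh y\le e^{y^2/2}$ we get
$$s^2-N^2\le s^2(1-e^{-\nu t^2})\le\nu s^2\sinh^2t=\frac{\nu h^2}4 .$$
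Therefore
$$
F(N,c_+)+F(N,c_-)=\frac\nu q(c_+^2+c_-^2-2N^2)=\frac\nu q\{h^2+2(s^2-N^2)\}\le\frac\nu2h^2 ,
$$
which is the first inequality in (\ref{two}). For the second, let $x=ce^y$ with $y\ge0$. Differentiation gives
$$
\Bigl(\frac{\partial}{\partial x}+\frac{\partial}{\partial c}\Bigr)F(x,c)=4ce^{qy/2}\Bigl(\sinh\frac{\nu y}2-\frac\nu q\sinh\frac{qy}2\Bigr)\le0,
$$
because $\sinh$ is convex on $[0,\infty)$ and $0<\nu<q$. So $F$ does not increase along the segment from $(x_m,c_-)$ to $(x_m+h,c_-+h)=(x_{m+1},c_+)$. \hfill\qed

\begin{The}\label{sob}
The following statements hold for every $n\ge2$.
\begin{itemize}
\item[(1)] For $X\in M_n$ and $1\le q<\infty$ with $q\ne2$,
$$\frac{\|X\|_q^2-\|X\|_2^2}{q-2}\le\frac12\,\fE(X).$$
\item[(2)] For $X\in M_n$, $\ \Ent(|X|^2)\le\fE(X)$.
\item[(3)] For selfadjoint $X\in M_n$, $\ \log\tau(e^X)\le\tau(X)+\frac14\fE(X)$.
\item[(4)] Let $1<p\le q<\infty$ and $t\ge0$. Then $\|e^{-t\fL}X\|_q\le\|X\|_p$ for all $X\in M_n$ if and only if $e^{4t}\ge(q-1)/(p-1)$.
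\end{itemize}
The constants in (1), (2) and (3) are optimal for each $n$.
\end{The}
{\it Proof} : For $q>2$, statement (1) follows from Proposition \ref{ps} and Lemma \ref{seq}. The derivative of $\|X\|_q^2$ at $q=2$ is $\frac12\Ent(|X|^2)$, which gives (2). For selfadjoint $X$ and $q\to\infty$,
$$\|\one+X/q\|_q^2-\|\one+X/q\|_2^2=\frac2q\{\log\tau(e^X)-\tau(X)+o(1)\}.$$
Since $\fE(\one+X/q)=\fE(X)/q^2$, we obtain (3).

For (4) we use the argument of L.~Gross \cite{Gro}. The Schwarz inequality, applied to $\int_y^xz^{-1/2}dz$, gives
\begin{equation}\label{sv}
w_q(x,y)\ge\frac4{qq^*}\,w_2(x,y)\qquad(1<q<\infty).
\end{equation}
For $Y>0$ we have $\tau(Y^{q-1}\fL Y)=\frac2n\sum_aI_{w_q}(Y^q;J_a)$. Hence $\tau(Y^{q-1}\fL Y)\ge4(q-1)q^{-2}\fE(Y^{q/2})$. Now let $X>0$, $Y=e^{-t\fL}X$ and $q=q(t)=1+(p-1)e^{4t}$. By (2),
$$
\tau(Y^q)\,\frac d{dt}\log\|Y\|_q=\frac{4(q-1)}{q^2}\Ent(Y^q)-\tau(Y^{q-1}\fL Y)\le0 .
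$$
As $\|\cdot\|_q$ increases with $q$, this proves the inequality in (4) for positive $X$. It extends to all $X$, because the $p\to q$ norm of a completely positive map is attained at a positive semidefinite matrix \cite{Wat,Aud}.

For $1<q<2$ we argue as in \cite{Bec2}. Let $e^{-4t}=q-1$, and let $X_l$ be the component of $X$ in $V_l$. By (4) and Bernoulli's inequality,
$$
\|X\|_q^2\ge\|e^{-t\fL}X\|_2^2=\sum_l(q-1)^{l(l+1)/2}\|X_l\|_2^2\ge\|X\|_2^2-\frac{2-q}2\,\fE(X).
$$
This proves (1) in this range, and the case $q=1$ follows by continuity.

Finally, $\fL J_3=2J_3$. With $v=\tau(J_3^2)$ and $X=\one+\varepsilon J_3$ we have $\fE(X)=2v\varepsilon^2$ and, up to errors $O(\varepsilon^3)$,
$$\|X\|_q^2=1+(q-1)v\varepsilon^2,\qquad \Ent(X^2)=2v\varepsilon^2,\qquad \log\tau(e^{\varepsilon J_3})=\tfrac12v\varepsilon^2.$$
These expansions show that the constants are optimal and that the condition in (4) is necessary. \hfill\qed

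The constants are those of the unit two-sphere with its normalized measure \cite{Bec,MW,Ono}. In terms of states and the entropy $S(\rho)=-\Tr(\rho\log\rho)$, they give the following relations.

\begin{Cor}\label{ent}
For any density matrix $\rho$ on $\CC^n$, any $1<p<\infty$ and any $\alpha\ge1/2$ with $\alpha\ne1$,
$$
\sum_{a=1}^3I_p(\rho;J_a)\ge\frac2{pp^*}\{\log n-S(\rho)\},\qquad
\sum_{a=1}^3I(\rho;J_a)\ge\frac{(n^{\alpha-1}\Tr\rho^\alpha)^{1/\alpha}-1}{2(\alpha-1)} .
$$
For each $n$, $p$ and $\alpha$, neither right hand side can be multiplied by a constant larger than $1$.
\end{Cor}
{\it Proof} : For $X=(n\rho)^{1/2}$ we have $\|X\|_2=1$, $\fE(X)=2\sum_aI(\rho;J_a)$ and $\Ent(X^2)=\log n-S(\rho)$. The first inequality follows from Theorem \ref{sob}(2) and (\ref{sv}), and the second from Theorem \ref{sob}(1) with $q=2\alpha$. The ratio of the two sides of (\ref{sv}) tends to $1$ as $x/y\to1$. So the states proportional to $(\one+\varepsilon J_3)^2$, $\varepsilon\to0$, show optimality. \hfill\qed

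The spectral gap bound mentioned in the Introduction is the case $\alpha=1/2$. The entropic relation extends to any number of spins with a small loss. The method of the next proof is not new; see \cite{KNR} for the multiplicativity of entrywise positive maps and \cite{Dong} for approximate tensorization.

\begin{Prop}\label{many}
Let $\rho$ be a density matrix on $\CC^{n_1}\otimes\dots\otimes\CC^{n_m}$, and let $J_a^{(i)}$ be the spin matrices of the $i$th factor. Then
$$\sum_{i=1}^m\sum_{a=1}^3I(\rho;J_a^{(i)})\ge\frac{\log(n_1\cdots n_m)-S(\rho)}{3\log2}.$$
\end{Prop}
{\it Proof} : Let $t_0=\frac14\log2$. For one spin, $\Phi=e^{-t_0\fL}$ has $2\to3$ norm $1$ by Theorem \ref{sob}. The formula
$$-\fL X=J_+XJ_-+J_-XJ_++2J_3XJ_3-2j(j+1)X$$
shows that $-\fL$ has nonnegative off-diagonal coefficients in the basis of matrix units. So all the coefficients of $\Phi$ are nonnegative.

Let $\Psi$ be a completely positive map on another matrix algebra, with $2\to3$ norm at most $1$ for the normalized trace. For a block matrix $X=(X_{kl})\ge0$, put $Y=(\Phi\otimes\Psi)X\ge0$ and $x=(\|X_{kl}\|_2)\in M_n$. The triangle inequality gives $\|Y_{kl}\|_3\le\Phi(x)_{kl}$. By H\"older's inequality,
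$$
\|Y\|_3^3\le\frac1n\sum_{i,k,l}\|Y_{ik}\|_3\|Y_{kl}\|_3\|Y_{li}\|_3\le\tau(\Phi(x)^3)\le\|x\|_2^3=\|X\|_2^3 .
$$
By \cite{Wat,Aud}, $\Phi\otimes\Psi$ has $2\to3$ norm at most $1$.

In the rest of this proof, $\fL$ is the sum of the Laplacians of the $m$ factors and $\fE$ is its Dirichlet form. By induction, $e^{-t_0\fL}$ has $2\to3$ norm at most $1$. The maps $e^{iy\fL}$, $y\in\mathbb{R}$, preserve $\|\cdot\|_2$. Hence Stein's interpolation theorem gives
$$\|e^{-st_0\fL}X\|_{q(s)}\le\|X\|_2,\qquad \frac1{q(s)}=\frac12-\frac s6,\quad 0\le s\le1 .$$
For $X>0$, differentiation at $s=0$ yields $\frac16\Ent(X^2)\le t_0\fE(X)$. This extends to $X\ge0$ by continuity, and we take $X=(n_1\cdots n_m\rho)^{1/2}$. \hfill\qed

The states of least skew information also remain the least mixed ones under relaxation. We write $\fD[V]\rho=V\rho V^*-\frac12(V^*V\rho+\rho V^*V)$. For density matrices, $\rho\prec\sigma$ means that for each $k$ the sum of the $k$ largest eigenvalues of $\rho$ is at most that of $\sigma$. The following proof uses the scheme of \cite{DTG,DMLG}, and Lemma \ref{iso} supplies the estimate needed at nonzero temperature.

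\begin{Prop}\label{maj}
Let $\fG=\gamma_+\fD[J_+]+\gamma_-\fD[J_-]+\gamma_0\fD[J_3]$, where $\gamma_+\ge\gamma_-\ge0$ and $\gamma_0\ge\gamma_++\gamma_-$. Then
$$e^{t\fG}\rho\prec e^{t\fG}\rho^\downarrow$$
for any density matrix $\rho$ on $\CC^n$ and any $t\ge0$. This applies in particular to $\fG=-\fL$, for which $\gamma_\pm=1$ and $\gamma_0=2$.
\end{Prop}
{\it Proof} : Let $\lambda_k$ and $P_k$ refer to $\rho_t=e^{t\fG}\rho$, and put $s_k(t)=\lambda_1+\dots+\lambda_k$. This function is Lipschitz, and it is the maximum of $\Tr(P\rho_t)$ over the projections of rank $k$. Hence $s_k'=\Tr(P_k\fG\rho_t)$ for almost all $t$. In the eigenbasis of $\rho_t$,
$$
\Tr(P_k\fD[V]\rho_t)=\sum_{i\le k<l}\bigl(\lambda_l|V_{il}|^2-\lambda_i|V_{li}|^2\bigr)\le\lambda_{k+1}\|P_k^\perp V^*P_k\|^2-\lambda_k\|P_k^\perp VP_k\|^2 .
$$
Put $b_\pm=\|P_k^\perp J_\pm P_k\|^2$ and $b_0=\partial(P_k;J_3)$. From $[J_+,J_-]=2J_3$ and Lemma \ref{iso} we get
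$$b_--b_+=2\Tr(P_kJ_3)\le k(n-k),\qquad b_-+b_++2b_0=2\partial(P_k)\ge k(n-k).$$
Therefore
\begin{align*}
s_k'&\le\tfrac12(\lambda_k+\lambda_{k+1})(\gamma_+-\gamma_-)(b_--b_+)-\tfrac12(\lambda_k-\lambda_{k+1})\{(\gamma_++\gamma_-)(b_-+b_+)+2\gamma_0b_0\}\\
&\le k(n-k)\{\gamma_+(s_{k+1}-s_k)-\gamma_-(s_k-s_{k-1})\},
\end{align*}
where $s_0=0$ and $s_n=1$. The matrix $e^{t\fG}\rho^\downarrow$ is diagonal, and by (\ref{spin}) the sums $\tilde s_k$ of its first $k$ diagonal entries satisfy this system with equality. So $z=(s_k-\tilde s_k)_{k=1}^{n-1}$ satisfies $z(0)=0$ and $z'\le Mz$ componentwise, for a matrix $M$ with nonnegative off-diagonal entries. Since $e^{tM}$ has nonnegative entries,
$$z(t)=\int_0^te^{(t-y)M}\{z'(y)-Mz(y)\}\,dy\le0.$$
Thus $s_k\le\tilde s_k$, and $\tilde s_k$ is at most the sum of the $k$ largest eigenvalues of $e^{t\fG}\rho^\downarrow$. \hfill\qed

In particular, a coherent state minimizes the output entropy of these channels at all times. Some condition on $\gamma_0$ is needed: for $n=2$, $\gamma_0=0$ and $\gamma_+>\gamma_->0$ the conclusion fails \cite[Section IV-C]{DMLG}.

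\begin{Rem}
Two constants are left undetermined. The best constant $c$ in Theorem \ref{schr} is at most $1/4$, and our proof gives a much smaller value. The best constant in Proposition \ref{many} lies between $1/(3\log2)=0.4808\ldots$ and the value $1/2$ for a single spin.
\end{Rem}

\begin{thebibliography}{99}
\bibitem{WY} E.~P.~Wigner and M.~M.~Yanase, Information contents of distributions, Proc. Nat. Acad. Sci. USA, vol.~49, pp.~910--918, 1963.
\bibitem{LZ} S.~Luo and Q.~Zhang, On skew information, IEEE Trans. Inform. Theory, vol.~50, pp.~1778--1782, 2004.
\bibitem{YFK} K.~Yanagi, S.~Furuichi and K.~Kuriyama, A generalized skew information and uncertainty relation, IEEE Trans. Inform. Theory, vol.~51, pp.~4401--4404, 2005.
\bibitem{Luo} S.~Luo, Heisenberg uncertainty relation for mixed states, Phys. Rev. A, vol.~72, 042110, 2005.
\bibitem{Fur} S.~Furuichi, Schr\"odinger uncertainty relation with Wigner--Yanase skew information, Phys. Rev. A, vol.~82, 034101, 2010.
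\bibitem{Laf} L.~Lafleche, On quantum Sobolev inequalities, arXiv:2210.03013.
\bibitem{DSW} L.~Dammeier, R.~Schwonnek and R.~F.~Werner, Uncertainty relations for angular momentum, arXiv:1505.00049.
\bibitem{TF} G.~T\'oth and F.~Fr\"owis, Uncertainty relations with the variance and the quantum Fisher information based on convex decompositions of density matrices, arXiv:2109.06893.
\bibitem{CG} S.-H.~Chiew and M.~Gessner, Improving sum uncertainty relations with the quantum Fisher information, arXiv:2109.06900.
\bibitem{Sah} Sahil, State-dependent and state-independent uncertainty relations for skew information and standard deviation, arXiv:2402.03159.
\bibitem{Mad} J.~Madore, The fuzzy sphere, Class. Quantum Grav., vol.~9, pp.~69--87, 1992.
\bibitem{Bec} W.~Beckner, Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality, Ann. of Math., vol.~138, pp.~213--242, 1993.
\bibitem{MW} C.~E.~Mueller and F.~B.~Weissler, Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere, J. Funct. Anal., vol.~48, pp.~252--283, 1982.
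\bibitem{Ono} E.~Onofri, On the positivity of the effective action in a theory of random surfaces, Commun. Math. Phys., vol.~86, pp.~321--326, 1982.
\bibitem{DTG} G.~De~Palma, D.~Trevisan and V.~Giovannetti, Passive states optimize the output of bosonic Gaussian quantum channels, IEEE Trans. Inform. Theory, vol.~62, pp.~2895--2906, 2016.
\bibitem{DMLG} G.~De~Palma, A.~Mari, S.~Lloyd and V.~Giovannetti, Passive states as optimal inputs for single-jump lossy quantum channels, arXiv:1603.05798.
\bibitem{Abr} L.~D.~Abreu, Isospectral majorization and isoperimetric inequalities for coherent states on the Bloch sphere, arXiv:2608.12248.
\bibitem{LS} E.~H.~Lieb and J.~P.~Solovej, Proof of an entropy conjecture for Bloch coherent spin states and its generalizations, Acta Math., vol.~212, pp.~379--398, 2014.
\bibitem{GP} H.~Grosse and P.~Pre\v{s}najder, The Dirac operator on the fuzzy sphere, Lett. Math. Phys., vol.~33, pp.~171--181, 1995.
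\bibitem{Han} F.~Hansen, Metric adjusted skew information, Proc. Nat. Acad. Sci. USA, vol.~105, pp.~9909--9916, 2008.
\bibitem{Dur} P.~L.~Duren, {\it Univalent Functions}, Springer, 1983.
\bibitem{Gro} L.~Gross, Logarithmic Sobolev inequalities, Amer. J. Math., vol.~97, pp.~1061--1083, 1975.
\bibitem{Wat} J.~Watrous, Notes on super-operator norms induced by Schatten norms, Quantum Inf. Comput., vol.~5, pp.~58--68, 2005.
\bibitem{Aud} K.~M.~R.~Audenaert, A note on the $p\to q$ norms of 2-positive maps, Linear Algebra Appl., vol.~430, pp.~1436--1440, 2009.
\bibitem{Bec2} W.~Beckner, A generalized Poincar\'e inequality for Gaussian measures, Proc. Amer. Math. Soc., vol.~105, pp.~397--400, 1989.
\bibitem{KNR} C.~King, M.~Nathanson and M.~B.~Ruskai, Multiplicativity properties of entrywise positive maps, Linear Algebra Appl., vol.~404, pp.~367--379, 2005.
\bibitem{Dong} Y.~Dong, L.~Gao, F.~Ou, P.~Yao and H.~Zhou, Dimension-free approximate tensorization of quantum hypercontractivity for qudit depolarizing semigroups, arXiv:2606.17729.
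\end{thebibliography}

\end{document}
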